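# The Memory Cost of Reconstructing Phylogenetic Trees with Very Short Edges in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive reconstruction algorithm returns a phylogenetic tree that contains no false edges and all edges of weight greater than a threshold $\varepsilon$. On trees of bounded depth this is known to be possible from about $\varepsilon^{-2}$ sites, in working space linear in the number $n$ of taxa. That space bound excludes the input, which is either a matrix with $n^2$ entries or an alignment with about $n/\varepsilon^2$ characters. We ask how much memory is needed when everything is counted.

We answer this question for the Cavender–Farris–Neyman model and for algorithms that read the sites in one pass. Consider trees of bounded depth whose degrees are at most $D$ after all internal edges of weight at most $\varepsilon$ are contracted. With memory $M\ge n$, the necessary and sufficient sequence length is
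$$\frac1{\varepsilon^2}\left(1+\frac{nD}{M+\varepsilon^2M\min\{D,\varepsilon^2M\}}\right),$$
up to polylogarithmic factors in length and memory. Thus in near-linear memory, binary trees of bounded depth and minimal edge weight $f$ require about $f^{-2}$ sites, whereas adaptive reconstruction at bounded depth requires about $\min\{\varepsilon^{-6},n\varepsilon^{-2}\}$. The upper bound is attained in polynomial time. The lower bound is unconditional, and follows from a memory–sample bound for finding a correlated pair that holds at every strength of correlation.

## 1 Introduction.

A phylogenetic reconstruction algorithm receives aligned sequences of length $k$ for $n$ taxa, and has to infer the tree along which they evolved. Erdős, Steel, Székely and Warnow [8] showed that a binary tree with edge weights in $[f,g]$ can be recovered from $n^{O(g)}/f^2$ sites. Algorithms with this guarantee are called *fast converging*. A single very short edge makes the guarantee useless. Gronau, Moran and Snir [10] therefore introduced *adaptive* fast convergence: from $n^{O(g)}/\varepsilon^2$ sites, the algorithm has to recover every edge of weight greater than $\varepsilon$, however short the other edges are. Their algorithm also outputs no false edges, so it returns an *$\varepsilon$-contraction* of the true tree. Daskalakis, Mossel and Roch [7] obtained a similar guarantee and extended it to forests.

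The algorithm of [10] runs in linear space, provided that the dissimilarity matrix is not counted. But the matrix has to be computed from the sites, and the shorter the edges of interest, the more sites there are. An algorithm that scans the sites can accumulate the whole matrix, or it can store the whole alignment. Is there an adaptive algorithm that does neither, and is linear in space from beginning to end?

The following example shows the difficulty. Take a star with $n$ leaves, and join an unknown pair of them into a cherry by an edge of weight $2\varepsilon$. Testing one candidate pair takes about $\varepsilon^{-2}$ sites. During that time, a memory of size $M$ can keep counters for $M$ pairs. Alternatively, it can store the sequences of $\varepsilon^2M$ taxa and test all $(\varepsilon^2M)^2$ pairs among them. With $M=n$ and $\varepsilon\ge n^{-1/4}$, the better of these methods uses about $\varepsilon^{-6}$ sites.

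We prove that, up to logarithmic factors, no other use of the memory does better, and no tree of bounded depth is harder. The relevant property of the tree is the following.

**Definition 1.1.** The *$\varepsilon$-degree* of $T$, denoted $\deg(T,\varepsilon)$, is the maximum degree of the tree obtained from $T$ by contracting all internal edges of weight at most $\varepsilon$.

Our results are stated in terms of
$$K(n,D,\varepsilon,M)=\frac1{\varepsilon^2}\left(1+\frac{nD}{M+\varepsilon^2M\min\{D,\varepsilon^2M\}}\right).\tag{1}$$
They concern one-pass algorithms in the Cavender–Farris–Neyman (CFN) model, with $M\ge n$.

- **Upper bound (Theorem 6.1).** Given bounds $\Delta\geq1$ on the depth and $D$ on the $\varepsilon$-degree, a polynomial-time algorithm returns an $\varepsilon$-contraction from $e^{O(\Delta)}K\log^{O(1)}n$ sites, using $O(M)$ words in total. With high probability it returns no false edge even if the given bounds are wrong.
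- **Lower bound (Theorem 8.1).** Every algorithm with $M$ bits of memory needs $\Omega(K/\log^{10}(n/\varepsilon))$ sites, already on trees of constant depth and $\varepsilon$-degree at most $D$.

For bounded depth and unrestricted degree, the optimal length $\varepsilon^{-2}$ therefore requires memory about $\min\{n^2,n/\varepsilon^2\}$. This is the cost of storing the matrix or the alignment. The results also separate the two notions of convergence. Fast convergence is possible in one pass with $O(n)$ words, while adaptive fast convergence is impossible in one pass with $n^{2-\delta}$ bits (Corollary 8.3).

Earlier efficient algorithms with sequence-length guarantees assume access to the dissimilarity matrix or to the whole alignment; see for example [3, 7, 10, 12, 13]. Carmel, Das, Kipouridis and Pipis [4] fit tree metrics in small space to a stream of *distances*. In our setting the distances are not given, and producing them is the expensive step.

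The work closest to our lower bound is that of Dagan and Shamir [6], which improves on Shamir [15]. They show that finding one pair with correlation $\rho$ among $n$ unbiased bits takes about $n^2/(\rho^2M)$ samples, provided that $\rho$ is below a certain inverse power of $n$. Some restriction of this kind is necessary, because storing the samples beats their bound when $\rho\gg n^{-1/2}$. Theorem 7.1 has no such restriction, and its additional term is what produces the exponent 6 above. Their argument extends to several passes, whereas ours is for one pass.

Section 2 fixes notation. Section 3 outlines the algorithm, Sections 4 and 5 present its two main stages, and Section 6 adds up its costs. Section 7, which can be read on its own, proves the bound for correlated pairs. Section 8 applies it to trees.

## 2 Definitions and Notations.

**Trees:** A phylogenetic tree $T$ has a set $S$ of $n$ leaves (taxa), positive edge weights, and internal degrees at least three. We regard edges as segments, and write $[x,y]$ for the path between two points and $d(x,y)$ for its weight. The *projection* of $z$ on $[x,y]$ is the point of $[x,y]$ nearest to $z$. A *contraction* of $T$ is a topology obtained by contracting internal edges. It is an *$\varepsilon$-contraction* if all contracted edges have weight at most $\varepsilon$.

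**Depth:** As in [10], $\mathrm{depth}(T)$ is the least $\Delta$ such that, for every vertex $v$ and neighbor $u$, some path of weight at most $\Delta$ leads from $v$ through $u$ to a taxon.

**Observation 2.1.** Let $\Delta\ge\max\{1,\mathrm{depth}(T)\}$. Any two taxa $x,y$ are connected by a sequence of taxa with at most $1+d(x,y)$ steps, each of length at most $3\Delta$.

Indeed, every point of $T$ is within $\Delta$ of a taxon. Apply this to points of $[x,y]$ spaced $\Delta$ apart.

**The CFN model:** A site assigns a state $\sigma_v\in\{\pm1\}$ to each vertex. One vertex receives a uniform state. The state then changes across each edge independently, with probability $(1-e^{-w})/2$ for an edge of weight $w$. Thus $\mathbb E[\sigma_x\sigma_y]=e^{-d(x,y)}$. (These weights are twice those of [10].) Sites are independent, and only the states of the taxa are observed.

**One-pass algorithms:** An *$M$-bit algorithm* receives the $k$ sites one at a time, retains at most $M$ bits between sites, and produces its output from the final memory state. In the lower bounds it may know the index of the current site, use free random bits, and perform arbitrary computation. In the upper bound we count all working memory, in *words* of $O(\log(nk))$ bits.

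## 3 Basics of the Streaming Algorithm.

The algorithm receives $\varepsilon\in(0,1)$, $\Delta\ge1$, $D\ge3$ and $M\ge n$. It builds a representation of all short distances that occupies only $O(n)$ words, and reads the tree from it. At several points it may *give up*, which means returning the star topology.

**Procedure Stream_Reconstruct:**

1. Cover the taxa by *pieces* of small diameter and total size $2n$ (Section 4).
2. Compress the distances within each piece into a spanning tree (Section 5).
3. Extract the splits from the compressed distances (Lemma 3.4).

Distances are measured in the following sense, taken from the distorted metrics of [7, 12].

**Definition 3.1.** A value $\hat d\in\mathbb R\cup\{\infty\}$ is a *$(\tau,R)$-estimate* of $d$ if $|\hat d-d|\le\tau$ whenever $\min\{d,\hat d\}\le R$.

Let $\tau\le1$. If the empirical mean of $\sigma_x\sigma_y$ has error at most $\tau e^{-R}/4$, then its negative logarithm, rounded to a multiple of $\tau/4$, is a $(\tau,R)$-estimate of $d(x,y)$. A nonpositive mean gives the value $\infty$. By Hoeffding's inequality,
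$$b=O(e^{2R}\tau^{-2}\log n)\tag{2}$$
sites achieve this with failure probability an arbitrarily large inverse power of $n$.

All measurements use $R=400\Delta$, and use sites that arrive after the pair has been chosen. Until Section 6 we assume that they all succeed. We have not tried to optimize the constants.

The next lemma implements the two methods from the introduction.

**Lemma 3.2.** Let $P_i\subseteq V_i\subseteq S$ be sets with $|P_i|\le t$ and $\sum_i|V_i|=O(n)$. Estimates for all pairs in $\bigcup_iP_i\times V_i$ can be produced one after another, using $O(M)$ words and
$$O\!\left(b\left(1+\min\left\{\frac{nt}M,\ \frac{nb}M+\frac{ntb^2}{M^2}\right\}\right)\right)$$
sites.

*Proof.* We work in batches of $b$ sites. Keeping counters for $M$ pairs per batch takes $O(1+nt/M)$ batches. This proves the lemma if $b>M/2$.

Otherwise let $u=\lfloor M/b\rfloor\geq 2$. Cut each $P_i$ and each $V_i$ into as few chunks of size at most $\lfloor u/2\rfloor$ as possible. A *job* consists of a chunk of $P_i$ and a chunk of $V_i$. Each job has size at most $u$, and the total size of the jobs is $O(n+nt/u)$. Pack the jobs greedily into batches of total size at most $2u$. In each batch, store the $b$ characters of every taxon involved. This takes at most $2M$ bits per batch and $O(1+n/u+nt/u^2)$ batches. ∎

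In particular, a *sweep*, which estimates all pairs of taxa without retaining the estimates, takes $O(b^3)$ sites.

Distant taxa are handled by replacing them with nearby ones.

**Lemma 3.3.** Let $x,y$ be taxa with $d(x,y)\le5\Delta$. Let $z=z_0,\dots,z_\ell=x$ be taxa whose consecutive distances are at most $5\Delta$. Given $(1,18\Delta)$-estimates of the distances $d(z_i,x)$, let $z'$ be the first term whose estimate is at most $12\Delta$. Then $z'$ is within $18\Delta$ of both $x$ and $y$, and
$$d(z,x)-d(z,y)=d(z',x)-d(z',y).$$

*Proof.* We have $d(z',x)\le13\Delta$, which gives the first claim. Every earlier term is farther than $11\Delta$ from $x$. The path from it to its successor therefore stays farther than $6\Delta$ from $x$, and misses $[x,y]$. Hence $z$ and $z'$ have the same projection on $[x,y]$. ∎

Step 3 follows the projection method of [7]. We include the proof in order to account for the space.

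**Lemma 3.4.** Suppose we have random access to a symmetric matrix of $(\varepsilon/4,18\Delta)$-estimates of all distances. A contraction of $T$ can then be computed in polynomial time and $O(n)$ words. If $\mathrm{depth}(T)\le\Delta$, it is an $\varepsilon$-contraction.

*Proof.* Call two taxa adjacent if their entry is at most $4\Delta$, and give up if this graph is disconnected. Treat the adjacent pairs $x,y$ one at a time.

Using a search tree rooted at $x$ and Lemma 3.3, estimate $\varphi(z)=d(z,x)-d(z,y)$ for every taxon $z$, with error at most $\varepsilon/2$. Sort the estimates. Every gap larger than $\varepsilon$ divides the taxa into two sets. Insert this split into the output topology if it is not already there.

The value $\varphi(z)+d(x,y)$ is twice the distance from $x$ to the projection of $z$ on $[x,y]$. At a gap larger than $\varepsilon$, the true values on the two sides are strictly separated. The split is therefore induced by an edge of $[x,y]$.

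Now assume $\mathrm{depth}(T)\le\Delta$. The graph is connected by Observation 2.1. Every internal edge lies on a path $[x,y]$ between taxa of weight at most $2\Delta$, and these taxa are adjacent. If the edge has weight greater than $\varepsilon$, then $\varphi$ jumps by more than $2\varepsilon$ across it, so its split is found. ∎

## 4 Covering the Taxa by Pieces of Small Diameter.

Balls around a net of taxa would not serve as pieces, because near a vertex of high degree one taxon may lie in very many balls. Instead we cut the tree into overlapping layers according to the distance from a root, in the spirit of the layering partitions of [5].

This distance cannot be measured directly. We compute a substitute $h$ whose error varies slowly along the tree, with the help of a greedy spanner [2, 9]. Let $s=2\lceil\log_2n\rceil$. All estimates in this section have accuracy $\gamma=1/(8s)$.

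**Procedure Find_Pieces:**

1. Perform a sweep, and let $H$ consist of the pairs with estimate at most $4\Delta$. Keep such a pair unless its ends are already connected by a path of at most $s$ kept pairs. Let $H'$ be the kept graph, and give up if it is disconnected. Choose a taxon $r$ and a spanning tree $F$ of $H'$.
2. Perform a sweep. For each $x$, record the first taxon $a(x)$ on the $F$-path from $r$ to $x$ whose estimated distance to $x$ is at most $12\Delta$.
3. For each edge $(x,y)$ of $H'$, oriented arbitrarily, measure $\psi(x,y)=\hat d(a(x),x)-\hat d(a(x),y)$. Find $h:S\to\mathbb R$ with $|h(x)-h(y)-\psi(x,y)|\le2\gamma$ on all these edges. Give up if an estimate is infinite or no such $h$ exists.
4. For each integer $j$, let *layer* $j$ be $\{x:31\Delta j\le h(x)<31\Delta(j+2)\}$. Perform a sweep. Join each pair with estimate at most $19\Delta$ in every layer that contains both of its taxa, and give up if there is no such layer. The pieces are the resulting connected components of the layers.

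**Lemma 4.1.** Apart from the measurements, Find_Pieces uses $O(n)$ words. If it does not give up, the pieces have total size $2n$, and any two taxa at distance at most $18\Delta$ share a piece. If $\mathrm{depth}(T)\le\Delta$, it does not give up, and every piece has diameter at most $370\Delta$.

*Proof.* The graph $H'$ has no cycle of length at most $s+1$. A graph with $2n$ edges has a subgraph of minimum degree three, and hence has such a cycle. So $H'$ has fewer than $2n$ edges. Step 3 solves a system of difference constraints, which the Bellman–Ford algorithm does in linear space. Step 4 only maintains connected components.

Each taxon lies in two layers, so the total size is $2n$. The claim about pairs at distance at most $18\Delta$ is enforced by step 4.

Assume now that $\mathrm{depth}(T)\le\Delta$. By Observation 2.1, $H$ is connected, and hence so is $H'$. By Lemma 3.3, $\psi(x,y)$ is within $2\gamma$ of $d(r,x)-d(r,y)$. Thus $d(r,\cdot)$ solves the system in step 3.

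For any solution $h$, the error $h(x)-d(r,x)$ changes by at most $4\gamma$ along an edge of $H'$. It therefore changes by at most $1/2$ along an edge of $H$. Observation 2.1 gives, for all taxa $x,y$,
$$\big|h(x)-h(y)-d(r,x)+d(r,y)\big|\le\tfrac12\big(1+d(x,y)\big).\tag{3}$$
A pair considered in step 4 has distance at most $20\Delta$. By (3) its $h$-values differ by at most $31\Delta$, so it lies in a common layer.

Finally, let $x\ne y$ belong to one piece. Let $q$ be the projection of $r$ on $[x,y]$, and put $\ell=d(x,q)$. The tree paths of the joined pairs that connect $x$ to $y$ cover $[x,y]$. Hence some taxon $u$ of the piece has $d(u,q)\le20\Delta$. By (3),
$$62\Delta\ge h(x)-h(u)\ge\ell-20\Delta-\tfrac12(1+\ell+20\Delta).$$
Thus $\ell\le185\Delta$. The same bound holds for $d(y,q)$. ∎

## 5 Compressing the Distances Within a Piece.

Estimates in this section have accuracy $\tau=\varepsilon/20$. We give up if any of them exceeds $R$, so every estimate that is used has error at most $\tau$. By Lemma 4.1, this rule is never invoked when $\mathrm{depth}(T)\le\Delta$.

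Fix a piece $U$ and a taxon $r\in U$. Measure and store $\hat d(r,x)$ for all $x\in U$. Put
$$G(x,y)=d(r,x)+d(r,y)-d(x,y).$$
This is twice the distance from $r$ to $[x,y]$, and so
$$G(x,z)\ge\min\{G(x,y),G(y,z)\}.\tag{4}$$
Measuring a pair gives a value $\hat G$ within $3\tau$ of $G$.

We maintain a maximum spanning forest of all measured pairs under the weights $\hat G$, deleting a lightest edge whenever a cycle forms. For two taxa connected in the forest, let $G^*(x,y)$ be the least weight on the forest path between them. This is the maximum, over all paths of measured pairs from $x$ to $y$, of the least weight on the path. Representing a tree metric by a root and such a forest is a standard device; see [1], and [4] for its use on streams.

**Definition 5.1.** The measured pairs *cover* $V\subseteq U$ if every two taxa $x,y\in V$ are connected by a path of measured pairs, each having $G$-value at least $G(x,y)$.

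**Observation 5.2.** If $U$ is covered, then $\hat d(r,x)+\hat d(r,y)-G^*(x,y)$ is within $5\tau=\varepsilon/4$ of $d(x,y)$ for all distinct $x,y\in U$.

Indeed, (4) gives $G^*\le G+3\tau$, and covering gives $G^*\ge G-3\tau$.

For exact queries on trees of degree $D$, it is known that $O(Dn\log n)$ queries suffice [11]. We need a comparable bound for noisy queries, made in few rounds. Let $t=\lceil C_0D\ln n\rceil$ for a sufficiently large constant $C_0$.

**Procedure Refine($V$):**

1. If $|V|\le t$, measure all pairs in $V$ and stop.
2. Choose a uniformly random set $P\subset V$ of $t$ *pivots*, and measure $P\times V$.
3. For a real $\theta$, let $H_\theta$ be the graph on $V$ formed by the pairs from step 2 that have $\hat G>\theta$. Call a set *detected* if it is $V$, a singleton, or a component of both $H_\theta$ and $H_{\theta+6\tau}$ for some $\theta$.
4. For each detected set $A$ with $|A|\ge2$, form a set $V_A$ by choosing one taxon from each maximal detected proper subset of $A$. Return the sets $V_A$.

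Any two detected sets are nested or disjoint. They can be read from a maximum spanning forest of the pairs from step 2, so the procedure needs $O(|V|)$ words. Counting children in the tree of detected sets gives
$$\sum_A(|V_A|-1)=|V|-1.\tag{5}$$

**Lemma 5.3.** If all the returned sets $V_A$ are covered, then $V$ is covered.

*Proof.* Let $A\ne V$ be detected at level $\theta$, with $|A|\ge2$. It contains a measured pair, and hence a pivot $p$. By (4), $G>\theta+3\tau$ on all pairs in $A$. For $y\in V\setminus A$ the pair $(p,y)$ was measured, so $G(p,y)\le\theta+3\tau$. Applying (4) again gives
$$G(x,y)=G(x',y)<G(x,x')\qquad\text{for distinct }x,x'\in A\text{ and }y\in V\setminus A.\tag{6}$$

We show by induction on size that every detected set $A$ is covered. It suffices to consider $x,y$ in different maximal detected proper subsets of $A$. Let $x',y'\in V_A$ be the taxa chosen from these subsets. Concatenate covering paths from $x$ to $x'$, from $x'$ to $y'$, and from $y'$ to $y$. By (6), every pair on the resulting path has $G$-value at least $G(x,y)$. ∎

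**Lemma 5.4.** If $\deg(T,\varepsilon)\le D$, then with probability at least $1-2n^{1-C_0/2}$ every returned set has size at most $|V|/2$.

*Proof.* Contract all internal edges of weight at most $\varepsilon$, and root the resulting tree at the neighbor of $r$. Call a nonempty set a *trace* if it consists of the taxa of $V$ below some vertex. There are at most $2n$ traces. Every trace with at least two elements is a disjoint union of at most $D$ smaller traces.

A trace $A$ that contains a pivot is detected. This is clear for $V$ and for singletons. Any other trace lies below an edge of $T$ of weight $w>\varepsilon$. Let $\ell$ be the distance from $r$ to the upper end of this edge. Then $G\ge2\ell+2w$ inside $A$, and $G\le2\ell$ between $A$ and $V\setminus A$. The pivot is measured against all of $A$, and $2w>12\tau$. Hence $A$ is detected at $\theta=2\ell+3\tau$.

With the stated probability, every trace of size at least $|V|/(2D)$ contains a pivot. Assume this, and let $A$ be detected with $|A|\ge2$. Divide the smallest trace containing $A$ into at most $D$ smaller traces. None of them contains $A$.

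If one of these traces is detected, it is disjoint from $A$ or a proper subset of $A$. In either case it contains at most one taxon of $V_A$. If it is not detected, it has fewer than $|V|/(2D)$ taxa. Since $|V|>t\ge2D$, we get $|V_A|\le|V|/2$. ∎

Step 2 of Stream_Reconstruct runs for $\lceil\log_2n\rceil$ rounds. The first round applies Refine to all pieces. Each later round applies it to all sets returned by the previous round. The measurements of a round are made together, by Lemma 3.2. If any set is returned in the last round, we give up.

## 6 Complexity Analysis.

**Theorem 6.1.** Let $\varepsilon\in(0,1)$, $\Delta\ge1$, $3\le D\le n$ and $M\ge n$. Stream_Reconstruct makes one pass over
$$k=e^{O(\Delta)}\,K(n,D,\varepsilon,M)\,\log^{O(1)}n$$
CFN sites, uses $O(M)$ words, and runs in time polynomial in $n$ and $k$. For every tree $T$, with probability at least $1-1/n$:

1. the output is a contraction of $T$;
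2. if $\mathrm{depth}(T)\le\Delta$ and $\deg(T,\varepsilon)\le D$, the output is an $\varepsilon$-contraction of $T$.

*Proof.* By (5), the sets handled in one round have total size at most $4n$. These sets and all the forests occupy $O(n)$ words, and the measurements occupy $O(M)$.

The algorithm makes $O(n^2\log n)$ measurements and $O(n\log n)$ calls to Refine. For suitable constants, the measurements and the applicable events of Lemma 5.4 all succeed with probability at least $1-1/n$. Assume that they do.

If the algorithm gives up, its output is a contraction. Otherwise every piece is covered, by Lemma 5.3 and induction over the rounds. Define a matrix as follows. For two taxa that share a piece, use the value from Observation 5.2 in their first common piece. For all other pairs use $\infty$.

By Lemma 4.1, these entries are $(\varepsilon/4,18\Delta)$-estimates. Each can be computed on demand from the forests. Lemma 3.4 now gives claim 1. Under the assumptions of claim 2, Lemmas 4.1 and 5.4 show that the first two steps do not give up, and Lemma 3.4 gives an $\varepsilon$-contraction.

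It remains to count sites. Find_Pieces uses $e^{O(\Delta)}\log^{O(1)}n$ of them. In Section 5 we have $b=e^{O(\Delta)}\varepsilon^{-2}\log n$ and $t=O(D\log n)$. Up to a factor $e^{O(\Delta)}\log^{O(1)}n$, Lemma 3.2 bounds the number of sites by
$$\frac1{\varepsilon^2}\left(1+\min\left\{\frac{nD}M,\ \frac n{\varepsilon^2M}+\frac{nD}{\varepsilon^4M^2}\right\}\right).$$
The second expression in the minimum is at most $2nD/(\varepsilon^2M\min\{D,\varepsilon^2M\})$. The whole bound is therefore $O(K)$. ∎

## 7 Finding a Correlated Pair with Bounded Memory.

Let $P_0$ be the law of $n$ independent copies $z_1,\dots,z_n$ of a two-valued random variable with mean 0, variance 1 and absolute value at most $B$. Let $\Gamma$ be a graph on $\{1,\dots,n\}$ with $N\ge8$ edges and maximum degree at most $D$.

Fix $\rho>0$ such that $1+\rho z_iz_j$ is always nonnegative. For an edge $ij\in\Gamma$, let $P_{ij}$ be the law with this density relative to $P_0$. For $M\ge1$ put
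$$\Phi=M+\rho^2M\min\{D,\rho^2M\}.$$
In this section, $C$ denotes constants that depend only on $B$.

**Theorem 7.1.** Suppose that an $M$-bit one-pass algorithm, given $k$ independent samples from $P_{ij}$, outputs $ij$ with probability at least $1/2$ on average over $ij\in\Gamma$. Then
$$N\le C\,k\rho^2\,\Phi\,\log^{10}(nk).$$

Bounding the information in each memory state and adding over time does not give this result. A state that stores one sample carries a little information about every pair, but that information is lost when the sample is overwritten. Section 7.1 therefore counts only the pairs about which a state says a lot. Section 7.2 shows that the remaining pairs can be ignored, provided that all time scales are examined.

### 7.1 What One Memory State Can Reveal

**Lemma 7.2.** Let $z^1,\dots,z^w$ be independent samples from $P_0$. Let $m$ be a function of them that takes at most $2^M$ values. For $ij\in\Gamma$, let $c_t^{ij}=c_t^{ji}\in[0,3]$ be a function of $z^1,\dots,z^{t-1}$. Put
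$$Z_{ij}=\rho\sum_{t=1}^wc_t^{ij}z_i^tz_j^t,\qquad y_{ij}=\mathbb E[Z_{ij}\mid m].$$
Then for every $\eta\in(0,1]$,
$$\mathbb E\sum_{ij\in\Gamma}y_{ij}\mathbf 1\{y_{ij}>\eta\}\le C\,w\rho^2\,\eta^{-5}\,\Phi\log^3n.$$

*Proof.* We first record two properties of typical samples. For a vertex $i$ and a nonempty set $J$ of its neighbors, put
$$\xi_t=\sum_{j\in J}c_t^{ij}z_j^t,\qquad Q_{i,J}=\sum_t\xi_t^2.$$
Given the earlier samples, $\xi_t$ is sub-Gaussian with variance proxy $9B^2|J|$. Hence the conditional mean of $\exp(\xi_t^2/(36B^2|J|))$ is at most $\sqrt2$. By Markov's inequality, the bound
$$Q_{i,J}\le36B^2|J|\,(w+u|J|)\tag{7}$$
fails with probability at most $e^{-u|J|}$. By Azuma's inequality, the bound
$$Z_{ij}^2\le18B^4w\rho^2u\tag{8}$$
fails with probability at most $2e^{-u}$.

Let $\Lambda$ be the least $u\ge1$ for which all instances of (7) and (8) hold. A union bound gives $\Pr(\Lambda>u)\le3n^2e^{-u}$ for $u\ge\ln(2n)$. Thus $\mathbb E\Lambda^6=O(\log^6n)$.

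*Dividing the information among the vertices.* Fix a value of $m$ of positive probability, and let $\nu$ be the conditional law of the samples. Put
$$I=\ln\frac1{\Pr(m)},\qquad\lambda=\mathbb E_\nu\Lambda\ge1.$$
The relative entropy of $\nu$ with respect to $P_0^{\otimes w}$ equals $I$.

Let $\mu^-_{t,i}$ be the mean of $z_i^t$ under $\nu$, conditioned on all earlier samples and on $(z_j^t)_{j<i}$. Define $\mu^+_{t,i}$ in the same way with $(z_j^t)_{j>i}$. Put
$$I_i=\sum_t\mathbb E_\nu\big[(\mu^-_{t,i})^2+(\mu^+_{t,i})^2\big].$$
By Pinsker's inequality, each square is at most $2B^2$ times the relative entropy of the corresponding conditional law of $z_i^t$. Apply the chain rule twice, listing the coordinates of each sample first in increasing order and then in decreasing order. This gives
$$\sum_iI_i\le4B^2I.\tag{9}$$

*The pairs at one vertex.* Let $J$ be the set of neighbors $j$ of $i$ with $y_{ij}>\eta$, and let $Y_i=\sum_{j\in J}y_{ij}$. The set $J$ is fixed once $m$ is fixed, and $Y_i\ge\eta|J|$. For $J^-=\{j\in J:j<i\}$, conditioning and the Cauchy–Schwarz inequality give
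$$\sum_{j\in J^-}y_{ij}=\rho\sum_t\mathbb E_\nu\Big[\mu^-_{t,i}\sum_{j\in J^-}c_t^{ij}z_j^t\Big]\le\rho\sqrt{I_i\,\mathbb E_\nu Q_{i,J^-}},$$
where $Q_{i,\emptyset}=0$. The neighbors $j>i$ are treated in the same way, using $\mu^+$. By (7),
$$Y_i\le12B\rho\sqrt{I_i}\,\Big(\sqrt{w|J|}+|J|\sqrt\lambda\Big).\tag{10}$$

Call $i$ *heavy* if $12B\rho\sqrt{I_i\lambda}>\eta/2$, and *light* otherwise. For a light vertex, the second term of (10) is at most $Y_i/2$. Substituting $|J|\le Y_i/\eta$ in the first term gives
$$Y_i\le576B^2w\rho^2I_i/\eta.$$
By (9), the pairs that have a light endpoint contribute at most $Cw\rho^2I/\eta$ to the sum in the lemma.

*Pairs of heavy vertices.* By (9), the number of heavy vertices is
$$h\le C\rho^2\lambda I/\eta^2.$$
They span at most $h\min\{h,D\}$ edges of $\Gamma$. By Jensen's inequality and (8), each of these edges contributes at most
$$y_{ij}^2/\eta\le18B^4w\rho^2\lambda/\eta.$$

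Adding the two contributions, we obtain for our fixed value of $m$
$$\sum_{ij\in\Gamma}y_{ij}\mathbf 1\{y_{ij}>\eta\}\le Cw\rho^2\eta^{-5}\lambda^3\big(I+\rho^2I\min\{D,\rho^2I\}\big).$$

It remains to average over $m$. Since $m$ has at most $2^M$ values, $\Pr(I>M\ln2+u)\le e^{-u}$, and so $\mathbb EI^4=O(M^4)$. Also $\mathbb E\lambda^6\le\mathbb E\Lambda^6$. By Cauchy–Schwarz, $\mathbb E[\lambda^3I^a]=O(M^a\log^3n)$ for $a=1,2$. Bounding the minimum by each of its two arguments in turn completes the proof. ∎

### 7.2 Stopping at Every Time Scale

*Proof of Theorem 7.1.* By fixing the random bits, we may assume that the algorithm is deterministic. By adding ignored samples, we may assume that $k=2^L$ with $L\ge1$. Put $\eta=1/L$.

A *window* is a dyadic subinterval of $\{1,\dots,k\}$. For a window $W$, let $F^0_W(s,s')$ be the probability that samples from $P_0$ take the algorithm from state $s$ at the start of $W$ to state $s'$ at its end.

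Fix $ij\in\Gamma$. We switch off the correlation as soon as some window has revealed too much about it. Stopping a computation at informative states is an idea of Raz [14]; here it is applied to each window separately.

By induction on $|W|$, define the *stopped run* on $W$ from $s$, and the *exceptional transitions* of $W$:

- The run starts alive in state $s$. It draws samples from $P_{ij}$ while alive, and from $P_0$ after it dies. It dies at the end of any window $W'\subsetneq W$ over which it made an exceptional transition.
- Let $F^{ij}_W(s,\cdot)$ be the law of the final state of this run. The transition $(s,s')$ is exceptional for $W$ if $F^{ij}_W(s,s')>(1+\eta)F^0_W(s,s')$.

**Claim 1.** Consider the stopped run on $W$ from $s$, and let $t\in W$. The probability of being alive and in state $u$ just before sample $t$ is at most 3 times the probability of reaching $u$ from $s$ at that time under $P_0$.

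The part of $W$ before $t$ is a union of at most $L$ consecutive windows properly contained in $W$. Let $W'$ be one of them. A run that enters $W'$ alive behaves inside it as the stopped run on $W'$, and survives only if its transition over $W'$ is not exceptional. Hence the probability of any given transition over $W'$ together with survival is at most $1+\eta$ times its probability under $P_0$. Multiply over the windows, sum over the intermediate states, and use $(1+1/L)^L<3$. This proves the claim.

Let $c_t^{ij}(u)\in[0,3]$ be the ratio of the two probabilities in Claim 1, with $0/0=0$. For fixed $W$ and $s$, evaluate this ratio at the state that precedes sample $t$. This makes $c_t^{ij}$ a function of the earlier samples of $W$. Let $m$ be the state at the end of $W$, and define $Z_{ij}$ and $y_{ij}$ as in Lemma 7.2.

**Claim 2.** $F^{ij}_W(s,s')=(1+y_{ij}(s'))\,F^0_W(s,s')$.

Let $F^{(t)}$ be the law of the final state when the stopped run is also forced to die immediately after sample $t$. These laws begin with $F_W^0(s,\cdot)$, when death precedes the first sample, and end with $F_W^{ij}(s,\cdot)$.

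The experiments that define $F^{(t)}$ and $F^{(t-1)}$ differ only in the law of sample $t$, and only for runs alive at that time. Both use $P_0$ afterwards. Therefore
$$F^{(t)}(s')-F^{(t-1)}(s')=\mathbb E_0\big[\rho\,c_t^{ij}z_i^tz_j^t\,\mathbf 1\{m=s'\}\big].$$
Summing over $t$ proves the claim.

Thus a transition is exceptional exactly when $y_{ij}>\eta$. In that case $1+y_{ij}\le2y_{ij}/\eta$. Lemma 7.2 now gives, for every $W$ and $s$,
$$\sum_{ij\in\Gamma}\ \sum_{s':\,(s,s')\text{ exceptional for }ij,\,W}F^{ij}_W(s,s')\le C\,|W|\,\rho^2L^6\,\Phi\log^3n.\tag{11}$$

Finally, consider the actual run on $k$ samples from $P_{ij}$. Let $X_{ij}$ be the event that it makes an exceptional transition over some window, possibly the whole stream. Outside $X_{ij}$ it agrees with the stopped run on the whole stream, and its overall transition is not exceptional. Hence
$$P_{ij}(\text{output is }ij\text{ and }X_{ij}\text{ fails})\le2\,P_0(\text{output is }ij).$$
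These probabilities sum to at most 2 over $ij\in\Gamma$.

To bound $P_{ij}(X_{ij})$, order the windows by right endpoint, putting shorter windows first in case of a tie. Suppose that $W$ is the first window with an exceptional transition. Then the run reaches the start of $W$ alive, and it agrees with the stopped run inside $W$.

By Claim 1 applied to the whole stream, the probability of reaching $W$ alive in state $s$ is at most $3\pi_W(s)$. Here $\pi_W$ is the law of the state at the start of $W$ under $P_0$, which does not depend on $ij$. We may therefore multiply (11) by $3\pi_W(s)$ and sum over $s$ and $W$. The total length of all windows is $(L+1)k$, so
$$\frac N2\le2+\sum_{ij\in\Gamma}P_{ij}(X_{ij})\le2+Ck\rho^2L^7\,\Phi\log^3n.$$
Since $N\ge8$, the theorem follows. ∎

## 8 Sequence Length Requirements.

**Theorem 8.1.** For every $g>0$ there is a constant $c_g>0$ with the following property. Let $n\ge5$, $3\le D\le n$, $M\ge n$ and $0<\varepsilon\le\min\{g,1\}/4$. Suppose that an $M$-bit one-pass algorithm returns an $\varepsilon$-contraction from $k$ CFN sites, with probability at least $2/3$, for every tree on $n$ taxa that has edge weights at most $g$, depth at most $2g$ and $\varepsilon$-degree at most $D$. Then
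$$k\ge c_g\,\frac{K(n,D,\varepsilon,M)}{\log^{10}(n/\varepsilon)}.$$

*Proof.* Partition the taxa into groups, whose sizes are chosen below. Let $T_0$ consist of a path with one vertex per group, with each taxon $x$ attached to the vertex $v(x)$ of its group. All edges have weight $g$.

For two taxa $i,j$ in one group, form $T_{ij}$ as follows. Attach $i$ and $j$ to a new vertex by edges of weight $g-2\varepsilon$, and attach the new vertex to $v(i)$ by an edge of weight $2\varepsilon$. For the group sizes used below, these trees have depth at most $2g$.

Put $\theta=e^{-g}$ and
$$z_x=\frac{\sigma_x\sigma_{v(x)}-\theta}{\sqrt{1-\theta^2}}.$$
The vector $z$ is independent of the states on the path. Under $T_0$, its coordinates are independent, identically distributed and two-valued. They have mean 0 and variance 1, and are bounded by a constant depending only on $g$.

Under $T_{ij}$ only the joint law of $z_i$ and $z_j$ changes. Their marginals stay the same, and their correlation becomes
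$$\rho=\frac{\theta^2(e^{4\varepsilon}-1)}{1-\theta^2}=\Theta_g(\varepsilon).$$
A pair of two-valued variables is determined by its marginals and its correlation, so $z$ has law $P_{ij}$. Conversely, a sample of $z$ can be turned into a site by drawing the states on the path. This requires no memory between sites.

We first obtain the term $\varepsilon^{-2}$, by the usual two-point argument (compare [16]). Use groups of sizes $3,1,\dots,1,2$, and let the first group be $\{a,b,c\}$. The trees $T_{ab}$ and $T_{ac}$ are binary and have no common $\varepsilon$-contraction. Their laws on $k$ sites must therefore be at total variation distance at least $1/3$. The $\chi^2$-divergence of $P_{ij}$ from $P_0$ is $\rho^2$, so by Pinsker's inequality this distance is at most $\sqrt{2k\rho^2}$. Hence $k=\Omega_g(\varepsilon^{-2})$. Since $M\ge n$, this proves the theorem for $D<8$.

For $D\ge8$, use $\lceil n/(D-2)\rceil$ groups of nearly equal size. Their sizes lie between $\lfloor(D-2)/2\rfloor\ge3$ and $D-2$. Every $T_{ij}$ then has $\varepsilon$-degree at most $D$. Let $\Gamma$ consist of all pairs within groups. It has maximum degree at most $D$ and $N\ge\max\{8,nD/9\}$ edges.

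Every $\varepsilon$-contraction of $T_{ij}$ has exactly one split with a side of size two, and that side is $\{i,j\}$. The algorithm therefore identifies the correlated pair. Theorem 7.1 gives
$$nD\le C_g\,k\varepsilon^2\big(M+\varepsilon^2M\min\{D,\varepsilon^2M\}\big)\log^{10}(nk).$$
We may assume $k\le K$, in which case $\log(nk)=O(\log(n/\varepsilon))$. Together with the first bound, this proves the theorem. ∎

In the next statement, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\varepsilon)$. It follows by substitution in (1).

**Corollary 8.2.** Consider one-pass computation of an $\varepsilon$-contraction for all CFN trees whose depth is at most a fixed positive constant, with $\varepsilon$ sufficiently small.

1. The least memory with which $\tilde O(\varepsilon^{-2})$ sites suffice is $\tilde\Theta(\min\{n^2,n/\varepsilon^2\})$.
2. With $O(n)$ words of memory, the optimal sequence length is $\tilde\Theta(\min\{\varepsilon^{-6},n\varepsilon^{-2}\})$.
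3. With $O(n)$ words and $\varepsilon$-degree at most $D$, where $3\le D\le\min\{n,\varepsilon^{-2}\}$, it is $\tilde\Theta(D\varepsilon^{-2})$.

We conclude with the two notions of convergence, in which the depth is not assumed to be bounded. We read $n^{O(g)}$ as $O_g(n^{Ag})$ for an absolute constant $A$.

**Corollary 8.3.** In the CFN model:

1. Given $f\le1$ and $g$, a one-pass algorithm with $O(n)$ words reconstructs every binary tree with edge weights in $[f,g]$ from $n^{O(g)}/f^2$ sites, with high probability.
2. For every $\delta\in(0,1)$, no one-pass algorithm with $n^{2-\delta}\log^{O(1)}k$ bits returns an $\varepsilon$-contraction from $n^{O(g)}/\varepsilon^2$ sites, with probability at least $2/3$, for all $g$, all $\varepsilon$ and all trees with edge weights at most $g$.

*Proof.* For the first claim, the depth is $O(g\log n)$ and $\deg(T,f/2)=3$. Apply Theorem 6.1 with $\varepsilon=f/2$, $D=3$ and $M=n$. An $(f/2)$-contraction of such a tree is its full topology.

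For the second claim, fix $g<\delta/A$, and apply Theorem 8.1 with $D=n$ and $\varepsilon=1/n$. It gives $k\ge n^{\delta-o(1)}/\varepsilon^2$, which exceeds $O_g(n^{Ag})/\varepsilon^2$ for large $n$. ∎

**Note:** The two bounds match only when the depth is bounded. We have not determined the optimal dependence on the depth, or the tradeoff for algorithms that make several passes.

## References

[1] R. Agarwala, V. Bafna, M. Farach, M. Paterson and M. Thorup. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.*, 1999.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[3] D. G. Brown and J. Truszkowski. Fast reconstruction of phylogenetic trees using locality-sensitive hashing. arXiv:1111.0379.

[4] A. Carmel, D. Das, E. Kipouridis and E. Pipis. Fitting tree metrics and ultrametrics in data streams. *ICALP*, 2025.

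[5] V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European J. Combin.*, 2000.

[6] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[7] C. Daskalakis, E. Mossel and S. Roch. Phylogenies without branch bounds: contracting the short, pruning the deep. *SIAM J. Discrete Math.*, 2011. arXiv:0801.4190.

[8] P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms*, 1999.

[9] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri and J. Zhang. On graph problems in a semi-streaming model. *Theoret. Comput. Sci.*, 2005.

[10] I. Gronau, S. Moran and S. Snir. Fast and reliable reconstruction of phylogenetic trees with very short edges. *SODA*, 2008. Journal version: Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. *Random Structures Algorithms*, 2012.

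[11] S. Kannan, E. Lawler and T. Warnow. Determining the evolutionary tree using experiments. *J. Algorithms*, 1996.

[12] V. King, L. Zhang and Y. Zhou. On the complexity of distance-based evolutionary tree reconstruction. *SODA*, 2003.

[13] R. Mihaescu, C. Hill and S. Rao. Fast phylogeny reconstruction through learning of ancestral sequences. *Algorithmica*, 2013. arXiv:0812.1587.

[14] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[15] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

[16] M. A. Steel and L. A. Székely. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. *SIAM J. Discrete Math.*, 2002.
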